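# Security in the Gaussian Interference Channel: Asymptotically Exact Sum Capacity in Six Regimes, for Balanced Non-Resonant Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters share a Gaussian interference channel, and each message must stay secret from the unintended receiver. The high-SNR slope of the secrecy sum capacity is known. We determine the constant term. Suppose that the users have comparable SNRs and comparable INRs, and that $\log\mathrm{INR}/\log\mathrm{SNR}$ tends to $\alpha\in(0,2)\setminus\{\frac12,\frac23,\frac34,1,\frac32\}$. We give a formula for the sum capacity whose error tends to zero. For $\frac34<\alpha<\frac32$, achievability needs a Diophantine condition that excludes a vanishing fraction of gains. We also settle almost every channel in an open set of fixed strong gains, and the symmetric channel with almost any fixed cross gain $|g|>1$. In the latter case the sum capacity is $\frac13\log\frac{\mathrm{INR}^2}{\mathrm{SNR}+\mathrm{INR}}+o(1)$.

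## I. Introduction

Liu, Marić, Spasojević and Yates [1] gave the basic inner bound for the interference channel with confidential messages and evaluated it for Gaussian inputs. He and Yener [2] showed that structured codes do much better at high SNR. Xie and Ulukus [3] proved that the sum secure degrees of freedom (s.d.o.f.) equal $\frac23$ for almost all gains. Babaheidarian, Salimi and Papadimitratos [4] then asked what structured jamming achieves at finite SNR. Using compute-and-forward [5], [6], they derived rates for the weak ($\frac12\le\alpha<\frac23$) and moderately weak ($\frac23\le\alpha<1$) regimes.

The closest earlier result is due to Chen [8], following work on a deterministic model [7]. Chen found the slope of the symmetric sum capacity for every $\alpha$ and almost all coefficients. He also found the sum capacity to within 11 bits in a range that includes $\alpha\le\frac23$.

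We reduce the gap to $o(1)$ bits in six regimes, for users of comparable strength. Two of the regimes carry a condition on the gains, in the spirit of the outage sets of [6], [9]. For a family of fixed strong gains we also find the constant that accompanies the $\frac23$ s.d.o.f.

Our main scheme replaces the product of the cross gains by a nearby fraction of prescribed height, so that each receiver faces a single lattice. Under moderately weak interference the approximation error is also prescribed. It makes the jamming signal spill over at the other receiver's noise level, where it hides a Gaussian layer. The matching converse applies the entropy power inequality (EPI) near the noise floor and near the power ceiling. For fixed gains it uses Costa's inequality and Gaussian hypercontractivity.

Section II defines the model and Section III states the results. Sections IV and V prove achievability and the converse. Section VI concludes.

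## II. Problem Statement

Throughout, $\{i,j\}=\{1,2\}$ and logarithms are binary. The channel is
$$Y_i=X_i+g_iX_j+Z_i,\qquad \|X_i\|^2\le NP_i .$$
Here $X_i\in\mathbb R^N$, the gains $g_i\neq0$ are known to all nodes, and $Z_1,Z_2$ are independent standard Gaussian vectors. Any real channel with four nonzero gains can be scaled to this form. Put
$$c_i=g_i^2,\quad c=|g_1g_2|,\quad P=\sqrt{P_1P_2},\quad \mathrm{SNR}_i=P_i,\quad \mathrm{INR}_i=c_iP_j .$$
The interference exponent is $\alpha=\log(cP)/\log P$.

**Definition 1 (Achievable secure rates).** Transmitter $i$ encodes a uniform message $W_i$ of rate $R_i$ using private randomness. The two transmitters are independent. The pair $(R_1,R_2)$ is achievable if, as $N\to\infty$, receiver $i$ recovers $W_i$ with vanishing error probability and $\frac1NI(W_i;Y_j)\to0$. The supremum of $R_1+R_2$ is $C_{\rm sum}$.

**Definition 2 (Balanced sequences).** A sequence of channels is *balanced* if $P\to\infty$ while $P_1/P_2$ and $c_1/c_2$ stay bounded away from $0$ and $\infty$. Asymptotic notation refers to this sequence.

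**Definition 3 (Non-resonance).** Let $\theta=\max(c,1/c)$. Let $\Omega=(c^4P)^{1/6}$ if $c<1$, and $\Omega=(P/c^2)^{1/6}$ otherwise. Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. A sequence with $\Omega\to\infty$ is *non-resonant* if
$$\nu:=\min_{k\ge1}\max\{k/\Omega,\ \Omega^2\langle k\theta\rangle\}\to\infty .$$

This condition is mild. For given $\Omega$, a union bound over $k$ shows that $\nu\le\Omega^{1/4}$ on at most a fraction $2\Omega^{-1/2}$ of any unit interval of values of $\theta$.

Call a fixed $\theta$ *typical* if $k^2\langle k\theta\rangle\to\infty$. Almost every number is typical. A typical $\theta$ is non-resonant as $P\to\infty$, since bounded $\nu$ would give infinitely many $k$ with $k^2\langle k\theta\rangle\le\nu^3$.

## III. Main Results

**Theorem 1.** *Consider a balanced sequence in one of the following cases. In cases (d) and (e), assume also that it is non-resonant. Then $C_{\rm sum}=C^*+o(1)$.*

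| Case | Hypothesis | Range of $\alpha$ | $C^*$ |
|---|---|---|---|
| (a) | $cP\to\infty,\ c^2P\to0$ | $(0,\frac12)$ | $\log(1/c)-2$ |
| (b) | $c^2P\to\infty,\ c^3P\to0$ | $(\frac12,\frac23)$ | $\log(1/c)$ |
| (c) | $c^3P\to\infty,\ c^4P\to0$ | $(\frac23,\frac34)$ | $\log(c^2P)$ |
| (d) | $c^4P\to\infty,\ c\to0$ | $(\frac34,1)$ | $\frac13\log(P/c^2)-\frac83$ |
| (e) | $c\to\infty,\ P/c^2\to\infty$ | $(1,\frac32)$ | $\frac13\log(cP)$ |
| (f) | $P/c\to\infty,\ P/c^2\to0$ | $(\frac32,2)$ | $\log(P/c)$ |

*The bound $C_{\rm sum}\le C^*+o(1)$ does not need non-resonance.*

Each hypothesis holds whenever $\alpha$ converges to a point of the listed interval.

**Theorem 2.** *Fix $P_1/P_2$ and gains with $|g_1|,|g_2|\ge1$. Assume that $c$ is typical and that one of the following holds:*

1. *$g_1g_2>3$;*
2. *$g_1g_2>1$ and $\mathrm{INR}_1/\mathrm{SNR}_1=\mathrm{INR}_2/\mathrm{SNR}_2$.*

*Then, as $P\to\infty$,*
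$$C_{\rm sum}=\frac13\log\frac{\mathrm{INR}_1\,\mathrm{INR}_2}{\sqrt{(\mathrm{SNR}_1+\mathrm{INR}_1)(\mathrm{SNR}_2+\mathrm{INR}_2)}}+o(1).\tag{1}$$
*The upper bound does not need $c$ to be typical.*

Both theorems are proved in Sections IV and V.

**Corollary 1.** *Fix $P_1/P_2$ and $c_1/c_2$. As $c\to0$ through values with $1/c$ typical,*
$$\limsup_{P\to\infty}\Big|C_{\rm sum}-\tfrac13\log(P/c^2)+\tfrac83\Big|\to0 .$$

Otherwise we could choose $c\to0$ and then $P$ so large that $\Omega,\nu\to\infty$, contradicting case (d).

The bounds can already be very close at 13 dB, as the next statement shows. It is proved in Section V-D.

**Corollary 2.** *If $g_1=g_2=2$ and $P_1=P_2=19.8$, then $2\le C_{\rm sum}\le2.004$.*

**Remark 1.** Gaussian wiretap codes without jamming attain case (a). The same scheme falls 2 bits short in case (b), the interior of the weak regime of [4]. There Gaussian artificial noise closes the gap, so lattices are not needed to attain $C^*$. We use lattices in cases (c)–(f).

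## IV. Achievability Scheme

From now on, entropies, mutual informations and divergences are divided by the vector length. We also subtract $\frac12\log2\pi e$ from the differential entropy of each vector. A white Gaussian vector of variance $t$ then has $h=\frac12\log t$.

We use [1, Theorem 2], applied to blocks of $n$ channel uses and extended to continuous alphabets by the usual quantization. It states the following. Let $(V_1,X_1)$ and $(V_2,X_2)$ be independent given $Q$, and let the inputs meet the power constraints on average. Then the rates
$$R_i=I(V_i;Y_i|Q)-I(V_i;Y_j|V_j,Q)\tag{2}$$
are achievable when nonnegative. If one rate is negative, making its $V_i$ constant does not decrease the other. Hence
$$C_{\rm sum}\ge\sum_i\big[h(Y_i|Q)-2h(Y_i|V_i,Q)+h(Y_i|V_1,V_2,Q)\big].\tag{3}$$

Our $Q$ will consist of lattice cosets of Gaussian vectors. This is dithered probabilistic shaping, as in [10]. Subsections B–F treat cases (d), (e) and Theorem 2. Subsection G treats the rest.

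### A. Random lattices

A lattice $\Lambda\subset\mathbb R^n$ has *level* $d$ if $\mathrm{vol}(\Lambda)=(2\pi ed)^{n/2}$. A *Siegel lattice* is a random lattice of fixed level with an $SL_n(\mathbb R)$-invariant law. Siegel's theorem [11] says that, for $n\ge2$ and integrable $f\ge0$,
$$\mathbb E\sum_{\lambda\in\Lambda\setminus0}f(\lambda)=\frac1{\mathrm{vol}(\Lambda)}\int f .$$

For a variable $C$ on a torus, let $m(C|E)\ge0$ be the divergence of its conditional law from the uniform law, averaged over $E$. The following identities come directly from the definitions:
$$h(Y|C,E)=h(Y|E)+m(C|E)-m(C|Y,E),\tag{4}$$
$$H(A|A\bmod\Lambda,E)=h(A|E)-\tfrac12\log d+m(A\bmod\Lambda|E).\tag{5}$$

Below, $(A,E)$ is jointly Gaussian with i.i.d. coordinates. Let $\sigma^2(A|E)>0$ be the conditional variance per coordinate, and put
$$\mu(d;A|E)=\tfrac12\log^+\frac d{\sigma^2(A|E)} .$$

**Lemma 1.** *For Siegel lattices whose levels tend to $d$ as $n\to\infty$, $m(A\bmod\Lambda|E)\to\mu(d;A|E)$ in probability. Consequently $H(A|A\bmod\Lambda,E)\to\frac12\log^+(\sigma^2(A|E)/d)$.*

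*Proof.* Since $H\ge0$ in (5) and $m\ge0$, every lattice of level $d$ has $m\ge\mu$. Given $E$, the vector $A$ is a translate of a centered Gaussian $G$ with density $f$. Therefore
$$nm=\mathbb E_G\log\Big(\mathrm{vol}(\Lambda)\sum_{\lambda\in\Lambda} f(G+\lambda)\Big).$$
By Jensen's inequality and Siegel's theorem, its mean over $\Lambda$ is at most $\mathbb E\log(1+\mathrm{vol}(\Lambda)f(G))$. Now $\frac1n\log(\mathrm{vol}(\Lambda)f(G))\to\frac12\log(d/\sigma^2(A|E))$ in $L^1$. Hence $\limsup\mathbb E\,m\le\mu$, which with the lower bound proves the claim. ∎

We use the lemma finitely many times, so one realization serves for all uses. For each channel we let $n\to\infty$ and omit terms that vanish with $n$.

Let $T=A_1+\rho A_2$, and let $\Lambda_1$ and $\rho\Lambda_2$ be commensurable. The pair $C=(A_1\bmod\Lambda_1,A_2\bmod\Lambda_2)$ satisfies
$$m(C|E)\le m\big(T\bmod(\Lambda_1+\rho\Lambda_2)\,|\,E\big)+m\big(A_1\bmod(\Lambda_1\cap\rho\Lambda_2)\,|\,T,E\big).\tag{6}$$
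Indeed, $C$ determines the first coset on the right, and $(C,T)$ determines the second. Condition only on these cosets in
$$H(A_1,A_2|C,E)=H(T|C,E)+H(A_1|C,T,E).$$
Then apply (5) and the identity $\mathrm{vol}(\Lambda_1)\mathrm{vol}(\rho\Lambda_2)=\mathrm{vol}(\Lambda_1+\rho\Lambda_2)\mathrm{vol}(\Lambda_1\cap\rho\Lambda_2)$.

### B. Codebook construction

Choose coprime positive integers $p,q$ and reals $\rho_i,\varepsilon_i$ with
$$|\rho_1\rho_2|=p/q,\qquad g_i=(1+\varepsilon_i)\rho_i .$$
Choose also *real* numbers $p_i,q_i\ge1$ and $d_i>0$ with
$$p_1p_2=p,\qquad q_1q_2=q,\qquad \rho_i^2d_j=d_ip_i^2/q_i^2.\tag{7}$$

Take $a_k\in\{1,p\}$ and $b_k\in\{1,q\}$ whose geometric means over $k\le n$ tend to $p_1$ and $q_1$. Let $\Gamma\subset SL_n(\mathbb Z)$ consist of the matrices congruent to the identity modulo $pq$. Draw $M$ from the invariant probability measure on $SL_n(\mathbb R)/\Gamma$, and scale it so that $M\mathbb Z^n$ has level $d_1$. Define
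$$\Lambda_1=M\mathbb Z^n,\qquad \Lambda_2=\rho_1^{-1}M\,\mathrm{diag}(a_k/b_k)\,\mathbb Z^n,\qquad K_i=\Lambda_i\cap\rho_i\Lambda_j .$$

In the basis $M$, the $k$th coordinate of $\rho_1K_2$ is $\frac{a_k}{b_k}\mathbb Z\cap\frac pq\mathbb Z=\frac p{b_k}\mathbb Z$. Coprimality likewise gives the following table.

| Lattice | $k$th coordinate | Limiting level |
|---|---|---|
| $\Lambda_1+\rho_1\Lambda_2$ | $b_k^{-1}\mathbb Z$ | $d_1/q_1^2$ |
| $K_1$ | $a_k\mathbb Z$ | $d_1p_1^2$ |
| $K_1+\rho_1K_2=\rho_1\Lambda_2$ | $(a_k/b_k)\mathbb Z$ | $\rho_1^2d_2$ |
| $K_1\cap\rho_1K_2=p\Lambda_1$ | $p\mathbb Z$ | $d_1p^2$ |

The same table holds for user 2, with $p/a_k$ and $q/b_k$ in the basis defining $\Lambda_2$. The group $\Gamma$ fixes every lattice between $p\mathbb Z^n$ and $q^{-1}\mathbb Z^n$. So all these lattices are well defined and are Siegel lattices.

### C. Encoding

Let $X_i=A_i+B_i$, where $A_i$ and $B_i$ are independent white Gaussian vectors of variances $P_i-\beta_i$ and $\beta_i$. Put $D_i=B_i-\varepsilon_iA_i$ if $\beta_i>0$, and $D_i=0$ if $\beta_i=0$. Set
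$$Q=(A_1\bmod\Lambda_1,\ A_2\bmod\Lambda_2),\qquad V_i=(A_i\bmod K_i,\ D_i).$$
The part of $A_i$ that $V_i$ leaves undetermined acts as the jamming signal. Write $T_i=A_i+\rho_iA_j$ and $D=(D_1,D_2)$.

### D. Decoding

Receiver 1 can decode at rate $h(Y_1|Q)-h(Y_1|V_1,Q)$. By (4), (6) and the first two rows of the table,
$$h(Y_1|Q)\ge h(Y_1)-\mu(d_1/q_1^2;T_1|Y_1)-\mu(d_1p_1^2;A_1|T_1,Y_1).$$
Since $K_1\subset\rho_1\Lambda_2$, the pair $(V_1,Q)$ determines $D_1$ and $T_1\bmod\rho_1\Lambda_2$. Conditioning only on these and using (4),
$$h(Y_1|V_1,Q)\le h(Y_1|D_1)+\mu(\rho_1^2d_2;T_1|D_1)-\mu(\rho_1^2d_2;T_1|D_1,Y_1).$$

### E. Analysis of security

The leakage to receiver 1 is $h(Y_1|V_1,Q)-h(Y_1|V_1,V_2)$, because $(V_1,V_2)$ determines $Q$. Apply (4) and (6) to $K_1,K_2$, and use the last two rows of the table:
$$h(Y_1|V_1,V_2)\ge h(Y_1|D)-\mu(\rho_1^2d_2;T_1|D,Y_1)-\mu(d_1p^2;A_1|D,Y_1,T_1).$$
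The last $\mu$ is at least $\mu(d_1p_1^2;A_1|T_1,Y_1)$. So the term $i=1$ of (3) is at least
$$\frac12\log\frac{\sigma^2(Y_1)\,\sigma^2(Y_1|D)}{\sigma^2(Y_1|D_1)^2}+2\mu(\rho_1^2d_2;T_1|D_1,Y_1)-\mu(\rho_1^2d_2;T_1|D,Y_1)-\ell_1,\tag{8}$$
where
$$\ell_1=\mu(d_1/q_1^2;T_1|Y_1)+2\mu(d_1p^2;A_1|D,Y_1,T_1)+2\mu(\rho_1^2d_2;T_1|D_1).$$
The term $i=2$ is symmetric. This bound holds at every SNR.

### F. Choice of parameters

**Lemma 2.** *Along a non-resonant sequence, let $\theta'=\theta+O(\Omega^{-3})$ and $L\asymp\Omega^2$. There are coprime positive integers $a,b$ with $b\sim L$ and $a/b=\theta'+o(\Omega^{-3})$.*

*Proof.* Let $\omega=\nu^{1/3}$. Then $\omega\to\infty$, and $\omega\le\Omega^{2/3}$ by taking $k=1$. Dirichlet's theorem gives coprime $a_0,b_0$ with $1\le b_0\le\Omega^2/\omega$ and $|b_0\theta'-a_0|\le\omega/\Omega^2$.

If $b_0\le\omega^2\Omega$, then $\langle b_0\theta\rangle=O(\omega^2/\Omega^2)$. This gives $\nu=O(\nu^{2/3})$, which is eventually false. Hence $b_0>\omega^2\Omega$.

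Solve $ab_0-a_0b=1$ with $L\le b<L+b_0$. Then $a,b$ are coprime, $b\sim L$, and
$$|a/b-\theta'|\le\frac1{bb_0}+\frac\omega{b_0\Omega^2}=O(\omega^{-1}\Omega^{-3}).\qquad∎$$

In each case below we specify numbers $\gamma_1\asymp\gamma_2$ and $v_1\asymp v_2$, and choose $p,q\to\infty$, such that
$$\sigma^2(T_i|Y_i)\sim\gamma_i,\qquad \sigma^2(A_i|D,Y_i,T_i)\sim v_i,\qquad p^2q\sim\sqrt{\frac{v_1v_2}{\gamma_1\gamma_2}}.\tag{9}$$
We then set $d_i=v_i/p^2$. By (9) we can take $q_i\sim\sqrt{d_i/\gamma_i}$ with $q_1q_2=q$. Finally put $p_i=|\rho_i|q_i\sqrt{d_j/d_i}$.

These choices satisfy (7), and $q_i\asymp\sqrt q$ and $p_i\asymp\sqrt p$ eventually exceed 1. In both cases $\rho_i^2d_j\asymp(cP)^{1/3}\to\infty$, while $\sigma^2(T_i|D_i)$ is at least of order $cP$. Hence $\ell_i\to0$.

**Case (e) and Theorem 2.** Take
$$\beta_i=0,\qquad\gamma_i=1,\qquad v_i=\frac{P_i\,\mathrm{INR}_i}{P_i+\mathrm{INR}_i},\qquad v=\sqrt{v_1v_2}\asymp P .$$
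Lemma 2 gives $q\sim(v/c^2)^{1/3}$ and $p/q=c+o(c/\sqrt P)$. We may therefore take $\varepsilon_1=0$ and $\varepsilon_2=o(P^{-1/2})$.

Now $Y_i=(1+\varepsilon_i)T_i-\varepsilon_iA_i+Z_i$, and the middle term has vanishing variance. So (9) holds, and (8) equals $\frac12\log(c_1d_2)+o(1)$. Since $\sqrt{d_1d_2}\sim q$, the sum rate is
$$\log(cq)+o(1)=\tfrac13\log(cv)+o(1).$$
This is the right side of (1). In case (e), $v\sim P$.

**Case (d).** Take
$$\beta_i=1/c_j,\qquad\gamma_i=2/c_j,\qquad v_i=c^2P_i/2,\qquad\varepsilon_i^0=1/(c\sqrt{P_j}).$$
Here $\theta\varepsilon_i^0\asymp\Omega^{-3}$. Apply Lemma 2 with $\theta'=\theta(1+\varepsilon_1^0)(1+\varepsilon_2^0)$. It gives $p\sim(c^4P/4)^{1/3}$ and $q/p=\theta'+o(\Omega^{-3})$. This yields the third relation in (9), and we may take $\varepsilon_1=\varepsilon_1^0$ and $\varepsilon_2\sim\varepsilon_2^0$.

The misalignment is tuned so that $\varepsilon_i^2\,\mathrm{INR}_i\sim\beta_i$. It follows that $\sigma^2(A_i|D_i)\sim\mathrm{INR}_i$ and $\sigma^2(B_i|D_i)\sim\beta_i$. Let $N_1=g_1B_2+Z_1$, which has variance 2. Then
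$$Y_1=T_1+(B_1+\varepsilon_1\rho_1A_2+N_1)=(1+\varepsilon_1)T_1+D_1+N_1 .$$

In the first form, the bracket has variance $\sim2\beta_1$. It is independent of $A_1$, which dominates $Y_1$. Hence $\sigma^2(Y_1)\sim P_1$ and $\sigma^2(T_1|Y_1)\sim\gamma_1$.

The second form gives
$$\sigma^2(Y_1|D_1)\sim2\,\mathrm{INR}_1,\qquad\sigma^2(Y_1|D)\sim\mathrm{INR}_1,\qquad\sigma^2(T_1|D_1,Y_1)\sim\sigma^2(T_1|D,Y_1)\sim2 .$$

Finally, $\sigma^2(A_1|D,Y_1,T_1)=\rho_1^2\sigma^2(A_2|D,N_1,T_1)$. The observations $D_2$, $N_1-g_1D_2=g_1\varepsilon_2A_2+Z_1$ and $(T_1,D_1)$ are independent given $A_2$, so their precisions add. The first two each contribute $\sim1/\mathrm{INR}_2$. The third and the prior contribute $O(1/P)$. So the variance is $\sim c_1\mathrm{INR}_2/2=v_1$, and (9) holds.

Now (8) equals
$$\tfrac12\log\frac{P_1}{4\,\mathrm{INR}_1}+\tfrac12\log\frac{c_1d_2}2+o(1)=\tfrac12\log\frac{P_1d_2}{8P_2}+o(1).$$
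Since $\sqrt{d_1d_2}\sim(2P/c^2)^{1/3}$, the sum rate is $\frac13\log(2P/c^2)-3+o(1)=C^*+o(1)$.

### G. The remaining regimes

Cases (a) and (b) use the Gaussian schemes of [1].

**Case (a).** Let $V_i=X_i$ be Gaussian of variance $1/c_j$, which is $o(P_i)$. Then (2) gives $R_i=\frac12\log(1/c_j)-1+o(1)$.

**Case (b).** Let $V_1=X_1$ be Gaussian of variance $P_1$. Let $V_2$ be constant, and let $X_2$ be Gaussian noise of variance $\sqrt P$. Since $c\sqrt P\to\infty$,
$$R_1=\tfrac12\log\Big(1+\frac{P_1}{1+c_1\sqrt P}\Big)-\tfrac12\log\Big(1+\frac{c_2P_1}{1+\sqrt P}\Big)=\log\frac1c+o(1).$$

Cases (c) and (f) use the aligned jamming of [3], [4], [8], with powers chosen so that no constant is lost. Let $X_i=A_i+U_i+B_i$ be a sum of independent white Gaussian vectors, where $B_i$ has variance $\beta$. For a Siegel lattice $\Lambda$ of level $d$, set
$$Q=(A_i\bmod\Lambda,\ U_i\bmod g_i\Lambda)_{i=1,2},\qquad V_i=(A_i,B_i).$$
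With $T_i=U_i+g_iA_j$,
$$Y_1=A_1+T_1+g_1U_2+(B_1+g_1B_2+Z_1).$$

Given $Q$, the first three terms lie in known cosets of lattices of levels $d$, $c_1d$ and $c^2d$. Suppose they can be removed one at a time so that the variance of what remains is at most $1+o(1)$ times the level of the term just removed. Then Lemma 1 gives $H(A_1,T_1,U_2|Y_1,Q)=o(1)$, and so
$$I(V_1;Y_1|Q)\ge H(A_1|Q)+\tfrac12\log\Big(1+\frac\beta{1+c_1\beta}\Big)-o(1).$$
Revealing $T_2$, $U_1$ and $g_2B_1+Z_2$ to receiver 2 shows that
$$I(V_1;Y_2|V_2,Q)\le I(A_1;T_2|Q)+\tfrac12\log(1+c_2\beta).$$
Also $H(A_1|Q,T_2)=H(A_1|A_1\bmod\Lambda,T_2)$. So if $c\beta\to0$, (2) and (5) give
$$R_1\ge\tfrac12\log\frac{(1+\beta)\,\sigma^2(A_1|T_2)}d-o(1).$$

**Case (c).** Give $U_i$ variance $u=\sqrt P/c$, and take $d=2u$ and $\beta=c^2d$. Give $A_i$ the remaining power, which is $\sim P_i$. Then $\beta\to\infty$, $c\beta\to0$ and $cP=o(u)$. Removing $A_1$, $T_1$, $g_1U_2$ in that order leaves variances $\sim u$, $\sim c_1u$ and $\sim\beta$, as required. Since $\sigma^2(A_1|T_2)\sim P_1$, we get $R_1\ge\frac12\log(c^2P_1)-o(1)$.

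**Case (f).** Take $\beta=0$ and $d=1$. Give $A_i$ variance $\sqrt P$ and $U_i$ the remaining power. Removing $g_1U_2$, $T_1$, $A_1$ in that order leaves variances $O(c\sqrt P)=o(c^2)$, $1+\sqrt P=o(c)$ and $1$. Since $\sigma^2(A_1|T_2)\sim P_2/c_2$, we get $R_1\ge\frac12\log(P_2/c_2)-o(1)$.

In both cases, adding the symmetric bound on $R_2$ gives $C^*-o(1)$.

## V. Converse

Fix a channel and a sequence of codes, and let $R=R_1+R_2$. We omit terms that vanish as $N\to\infty$, in particular $H(W_i|Y_i)$ and $I(W_i;Y_j,W_j)$. Every remaining $o(1)$ depends only on the channel.

Each $G_t$ denotes a fresh white Gaussian vector of variance $t$, and $h_t(S|W)=h(S+G_t|W)$. Let $S,S'$ be independent given $W$, with $\mathbb E\|S'\|^2\le Na$. Then
$$0\le h_t(S+S'|W)-h_t(S|W)\le\tfrac12\log(1+a/t),\tag{10}$$
$$2h(S+S'|W)\ge h(S|W)+h(S'|W)+1.\tag{11}$$
The difference in (10) equals $I(S';S+S'+G_t|W)$, which gives both bounds. Inequality (11) is the EPI followed by the AM–GM inequality.

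Put $S_i=g_iX_j+Z_i$, $F_i=X_i+Z_i$ and $J_i=I(X_i;Y_i|W_i)$. Fano's inequality gives
$$R_i\le I(W_i;Y_i)=h(Y_i)-h(S_i)-J_i.\tag{12}$$

### A. Cases (b), (c), (e) and (f)

These bounds have the same slopes as those of [3], [8], but lose no constant.

**Cases (b) and (c).** Let $Y'=g_2Y_1+G_{1-c_2}$. Then $Y'=g_2X_1+O$, where $O=g_1g_2X_2+Z'$ and $Z'$ is standard and independent of $Z_2$. Thus
$$h(Y_1)+\tfrac12\log c_2\le h(Y')=h(S_2)+I(X_2;Y').$$
By the secrecy of $W_2$,
$$I(X_2;Y')=I(X_2;Y'|W_2)\le I(X_2;O|W_2)\le J_2+I(X_2;O|Y_2,W_2).$$
The last term is at most $h(O-g_1g_2Y_2)=h(Z'-g_1g_2S_2)$. Add the symmetric bound and use (12):
$$R\le\log\frac1c+\frac12\sum_i\log\big(1+c^2(1+\mathrm{INR}_i)\big).$$
This is $C^*+o(1)$ in both cases.

**Case (e).** Suppose $c_1,c_2\ge1$. As an observation of $X_1$, $Y_1$ is a degraded version of $S_2$. Also $h(F_2)=I(X_2;F_2)\le I(X_2;S_1)=h(S_1)$. By secrecy and the Markov chain $X_1-S_2-Y_2$,
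$$R_1\le I(X_1;S_2|Y_2)=h(S_2)-h(Y_2)+h(F_2)\le h(S_1)+h(S_2)-h(Y_2).$$
Hence
$$R\le\sum_i\big[2h(S_i)-h(Y_i)\big].\tag{13}$$
Adding twice the sum of the bounds (12) gives
$$3R\le h(Y_1)+h(Y_2).\tag{14}$$
In case (e) the right side is at most $\log(cP)+o(1)$.

**Case (f).** By secrecy,
$$R_1\le I(W_1;F_1)\le I(X_1;F_1|Y_2)\le h(F_1-Y_2/g_2)\le\tfrac12\log\Big(1+\frac{1+P_2}{c_2}\Big).$$
With the symmetric bound, $R\le\log(P/c)+o(1)$.

### B. The noise floor: cases (a) and (d)

Choose scales $1\ll t'\ll t\ll1/c$. Let $\tilde X_i=X_i+G_t$ and $L_i=g_i\tilde X_j$, so that
$$\sum_ih(L_i)=\sum_ih_t(X_i)+\log c.\tag{15}$$
Define
$$\Delta_i=h_t(Y_i|W_i)-h(Y_i|W_i),\qquad\Delta_i'=h_t(F_i|W_i)-h(F_i|W_i),$$
$$\iota_i=I(X_j;Y_i+G_t),\qquad\kappa_i=I(L_i;L_i+G_{t'}).$$

*Step 1.* Using $h(Y_1)\le h_t(Y_1)$, then data processing, then secrecy,
$$R_1-\Delta_1\le I(W_1;Y_1+G_t)\le I(W_1;\tilde X_1)\le I(X_1;\tilde X_1|Y_2).$$
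By the chain rule, the right side equals
$$h_t(X_1)-\tfrac12\log t+I(X_1;Y_2|\tilde X_1)-I(X_1;Y_2).$$
Here $I(X_1;Y_2|\tilde X_1)\le I(X_1;S_2|\tilde X_1)\le\frac12\log(1+c_2t)=o(1)$. Since $W_2$ is decodable from $Y_2$ and independent of $X_1$,
$$I(X_1;Y_2)=I(X_1;Y_2|W_2)=I(X_1;Y_2+G_t|W_2)-\Delta_2+\Delta_2'\ge\iota_2-\Delta_2+\Delta_2'.$$
Sum over the users and use (15):
$$R\le\log\frac1c+\sum_i\big[h(L_i)-\tfrac12\log t+2\Delta_i-\Delta_i'-\iota_i\big]+o(1).$$

*Step 2.* Let $\tilde Y=F_i+L_i$, which is $Y_i$ plus independent noise of variance $c_it\to0$. We use the identity $h(S|S+G_t,W)=h(S|W)+\frac12\log t-h_t(S|W)$. Together with (10) it gives
$$h(\tilde Y|\tilde Y+G_{t+t'},W_i)\le\tfrac12\log t-\Delta_i+o(1).$$
The left side is at least $h(F_i+L_i\,|\,F_i+G_t,\ L_i+G_{t'},\ W_i)$. By (11), twice this entropy is at least
$$\big(\tfrac12\log t-\Delta_i'\big)+\big(h(L_i)-\kappa_i\big)+1 .$$
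Thus $h(L_i)-\frac12\log t+2\Delta_i-\Delta_i'\le\kappa_i-1+o(1)$, and
$$R\le\log\frac1c-2+\sum_i(\kappa_i-\iota_i)+o(1).\tag{16}$$

In case (a), $cP\ll1/c$, so we can also require $t'\gg cP$. Then $\kappa_i\to0$. Since $\iota_i\ge0$, (16) proves case (a).

*Step 3.* Let $\tilde S=L_i+Z_i$ and $O=L_i+G_{t'}$. By (10), $h(\tilde S)\le h(S_i)+o(1)$. By (11), $2h(\tilde S|O)\ge h(L_i)-\kappa_i+1$. Moreover,
$$I(\tilde S;O)=\kappa_i-I(L_i;O|\tilde S)\ge\kappa_i-\tfrac12\log(1+1/t').$$
These three facts give $\kappa_i+h(L_i)\le2h(S_i)-1+o(1)$.

By (10), $\iota_i=h_t(Y_i)-h_t(F_i)\ge h(Y_i)-h_t(X_i)-o(1)$. Substituting both estimates in (16) and using (15),
$$R\le2\log\frac1c-4+\sum_i\big[2h(S_i)-h(Y_i)\big]+o(1).\tag{17}$$

### C. The power ceiling: case (d)

Choose scales $cP\ll t\ll t'$. In case (d) this also gives $ct'\to\infty$. Let $\tilde X_i=X_i+G_t$ and $\tilde W_i=(W_i,\tilde X_i)$. Receiver $i$ almost knows $\tilde W_i$, since
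$$\eta_i:=I(X_i;\tilde X_i|Y_i,W_i)\le\tfrac12\log\Big(1+\frac{1+\mathrm{INR}_i}t\Big)=o(1).$$

By the chain rule,
$$J_1=I(\tilde X_1;X_1|W_1)-\eta_1+I(X_1;Y_1|\tilde W_1).$$
Secrecy gives $I(W_1;Y_2|\tilde W_2)\le I(W_1;\tilde X_2|Y_2,W_2)\le\eta_2$. Therefore
$$I(\tilde X_1;Y_2|\tilde W_2)\le\eta_2+I(\tilde X_1;Y_2|\tilde W_2,W_1)\le\eta_2+I(\tilde X_1;X_1|W_1).$$
Combining these with the symmetric statements,
$$J_1+J_2\ge\sum_i\big[I(X_i;Y_i|\tilde W_i)+I(\tilde X_j;Y_i|\tilde W_i)\big]-o(1).\tag{18}$$

Consider $i=2$. Put $\tau=c_2t'$ and $\tilde Y=(F_2+G_\tau)+g_2\tilde X_1$, which is a noisy version of $Y_2$. Data processing and (10) give
$$I(X_2;Y_2|\tilde W_2)\ge I(X_2;\tilde Y|\tilde W_2)\ge h(\tilde Y|\tilde W_2)-\tfrac12\log c_2-h_{t'}(X_1)-o(1).$$
Next, add $G_\tau$ to $Y_2$, and subtract $g_2\tilde X_1$ inside the conditional entropy. With (10) this gives
$$I(\tilde X_1;Y_2|\tilde W_2)\ge h_\tau(Y_2|\tilde W_2)-h_{\tau+c_2t}(F_2|\tilde W_2)\ge h(\tilde Y|\tilde W_2)-h_\tau(F_2|\tilde W_2)-o(1).$$
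By (11),
$$2h(\tilde Y|\tilde W_2)\ge h_\tau(F_2|\tilde W_2)+\tfrac12\log c_2+h_t(X_1)+1 .$$
So (18) becomes
$$J_1+J_2\ge2+\sum_i\big[h_t(X_i)-h_{t'}(X_i)\big]-o(1).$$

Average this over the two choices $(t,t')=(c^{3/4}P,c^{1/2}P)$ and $(c^{1/2}P,c^{1/4}P)$. The middle scale cancels. By (10), $h_{c^{3/4}P}(X_i)\ge h(Y_i)-o(1)$. By the power constraint, $h_{c^{1/4}P}(X_i)\le\frac12\log P_i+o(1)$. Hence (12) yields
$$2R\le\log P-4-\sum_i\big[2h(S_i)-h(Y_i)\big]+o(1).$$
Adding (17) cancels the unknown entropies. The result is $3R\le\log(P/c^2)-8+o(1)$, which completes the proof of Theorem 1. ∎

### D. Fixed gains

Now $c=g_1g_2>1$. We may assume $\mathbb EX_i=0$ and $\mathbb E\|X_i\|^2=NP_i$. To arrange this, center the inputs and append one independent symmetric symbol that carries the unused energy.

Let $S$ be a tuple of linear combinations of inputs and noises. Let $S^*$ be the same tuple for white Gaussian inputs of powers $P_i$. Define $\mathcal D(S)=h(S^*)-h(S)$ and $\mathcal D(S|S')=\mathcal D(S,S')-\mathcal D(S')$. The expected inner products of the components are the same for $S$ and $S^*$, so $\mathcal D(S)$ is the divergence of $S$ from $S^*$. Inequality (13) now reads
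$$R\le\Phi-\sum_i\big[2\mathcal D(S_i)-\mathcal D(Y_i)\big],\qquad\Phi=\sum_i\log\frac{1+\mathrm{INR}_i}{\sqrt{1+P_i+\mathrm{INR}_i}}.\tag{19}$$

*A degraded eavesdropper.* Put
$$E_i=S_i/c+G_{\tau_i},\qquad\tau_i=(1+\mathrm{INR}_i)(c-1)/c^2,\qquad\hat Y_j=X_i+E_i .$$
Then $\hat Y_2$ is $X_1+X_2/g_2$ plus Gaussian noise. It is a degraded version of $Y_2$ once $\tau_1\ge1$, which holds for large $P$. By secrecy,
$$R_1\le I(X_1;Y_1|\hat Y_2)=h(Y_1|\hat Y_2)-h(S_1|E_1).$$
The right side vanishes for Gaussian inputs, because $Y_1-\hat Y_2=S_1-E_1$ is uncorrelated with $E_1$ and $X_1$. Also $\mathcal D(E_1|S_1)=0$. With $\mathcal E=\mathcal D(E_1)+\mathcal D(E_2)$, we obtain
$$R\le\sum_i\mathcal D(S_i)-\mathcal E-\sum_i\mathcal D(Y_i|\hat Y_j).\tag{20}$$

It remains to prove
$$\mathcal E+\sum_i\mathcal D(Y_i|\hat Y_j)\ge\tfrac12\sum_i\mathcal D(Y_i)-o(1).\tag{21}$$
Indeed, (19) plus twice (20) then gives $3R\le\Phi+o(1)$, which is the upper bound in (1).

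*Convexity.* For a combination $S$ of the inputs, rescaled to unit power, let $\mathcal D_S(f)=\mathcal D(\sqrt fS+G_{1-f})$ for $0\le f<1$. Costa's theorem [12] states that $\varphi(t)=2^{2h(S+G_t)}$ is concave. So $f\varphi((1-f)/f)=2^{-2\mathcal D_S(f)}$ is concave, and $\mathcal D_S$ is convex. It is nonnegative and vanishes at 0, so it is also nondecreasing.

Let $r_i=\mathrm{INR}_i/P_i$ and $w_i=r_i/(r_i+c)$. Since $r_1r_2=c^2$, we have $w_1+w_2=1$. For $S=X_i+g_iX_j$, a variance computation gives $\mathcal D(Y_i)=\mathcal D_S(f)$ and $\mathcal D(\hat Y_i)=\mathcal D_S(f')$, where
$$f=1-O(1/P),\qquad f'=w_i+w_j/c+O(1/P).$$
Likewise $\mathcal D(E_i)=\mathcal D_{X_j}(f_i)$ with $f_i=\mathrm{INR}_i/(c(1+\mathrm{INR}_i))$. Let $f_0=\min(f_1,f_2)$. By the EPI, $\mathcal D_S(f_0)$ is at most a convex combination of $\mathcal D_{X_1}(f_0)$ and $\mathcal D_{X_2}(f_0)$, and hence at most $\mathcal E$. Convexity gives
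$$\mathcal D(\hat Y_i)\le w_i'\mathcal D(Y_i)+(1-w_i')\mathcal E,\qquad w_i'=\frac{f'-f_0}{f-f_0}=w_i+O(1/P).\tag{22}$$
All these divergences are $O(\log P)$, so replacing $w_i'$ by $w_i$ costs $o(1)$. We also have the elementary bound
$$\mathcal D(Y_i|\hat Y_j)\ge\mathcal D(Y_i)-\mathcal D(\hat Y_j).\tag{23}$$
If $r_1=r_2$, then $w_1=w_2=\frac12$, and (22) and (23) prove (21).

*Hypercontractivity.* Otherwise $c>3$, and we may assume $w_1<\frac12<w_2$. The squared correlation of $Y_1^*$ and $\hat Y_2^*$ is the ratio of their variances:
$$\varrho^2\to\frac{c+r_1}{c(1+r_1)} .$$
Nelson's theorem [13], in its entropy form [14], applies to any joint law. It states that, for $\kappa,\kappa'\in(0,1)$ with $(1-\kappa)(1-\kappa')\ge\varrho^2\kappa\kappa'$,
$$\mathcal D(Y_1,\hat Y_2)\ge\kappa\,\mathcal D(Y_1)+\kappa'\,\mathcal D(\hat Y_2).$$

Take $\kappa=\frac12+w_1$ and $\kappa'=1-\frac1{2w_2}$. The condition becomes $\varrho^2(1+2w_1)\le1$. Its left side tends to $(c+3r_1)/(c+cr_1)<1$, so it holds for large $P$. With (22) and (23),
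$$\mathcal D(Y_1|\hat Y_2)\ge(\tfrac12+w_1)\mathcal D(Y_1)-\tfrac12\mathcal D(Y_2)-w_1\mathcal E-o(1),$$
$$\mathcal D(Y_2|\hat Y_1)\ge\mathcal D(Y_2)-w_1\mathcal D(Y_1)-w_2\mathcal E-o(1).$$
Their sum is (21). This completes the proof of Theorem 2. ∎

*Proof of Corollary 2.* In (8) take
$$\rho_i=2,\quad\varepsilon_i=\beta_i=0,\quad p=4,\quad p_i=2,\quad q=q_i=1,\quad d_i=0.99 .$$
Then $\sigma^2(T_1)=99$, $\sigma^2(T_1|Y_1)=0.99$ and $\sigma^2(A_1|Y_1,T_1)=15.84=d_1p^2$. So $\ell_1=0$ and (8) equals 1. Hence $C_{\rm sum}\ge2$.

Conversely, $\tau_i>1$ and $\Phi<6.0073$. Also $f=0.99$, $f'=24.75/39.85$ and $f_0=19.8/80.2$, so $\frac12<w_i'<0.5036$. Inequalities (19), (20), (22) and (23) give
$$3R\le\Phi+0.0072\sum_i\mathcal D(Y_i).$$
If $R\ge2$, then (14) gives $\sum_i\mathcal D(Y_i)\le\log100-6<0.644$. Thus $3R<6.012$. ∎

## VI. Conclusion

For balanced channels we found the secrecy sum capacity up to $o(1)$ in six regimes, assuming non-resonance in two of them. We did the same for the typical fixed strong gains of Theorem 2.

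We have not determined the transitions between the six regimes, or whether non-resonance is necessary. For fixed $c<1$, Corollary 1 locates the constant term only up to an error that vanishes with $c$, and its exact value remains open.

## References

[1] R. Liu, I. Marić, P. Spasojević and R. D. Yates, "Discrete memoryless interference and broadcast channels with confidential messages: Secrecy rate regions," *IEEE Trans. Inf. Theory*, 2008.

[2] X. He and A. Yener, "Providing secrecy with structured codes: Tools and applications to two-user Gaussian channels," arXiv:0907.5388.

[3] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," *IEEE Trans. Inf. Theory*, 2014.

[4] P. Babaheidarian, S. Salimi and P. Papadimitratos, "Security in the Gaussian interference channel: Weak and moderately weak interference regimes," arXiv:1604.07386.

[5] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, 2011.

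[6] O. Ordentlich, U. Erez and B. Nazer, "The approximate sum capacity of the symmetric Gaussian K-user interference channel," *IEEE Trans. Inf. Theory*, 2014.

[7] C. Geng, R. Tandon and S. A. Jafar, "On the symmetric 2-user deterministic interference channel with confidential messages," *Proc. IEEE GLOBECOM*, 2015.

[8] J. Chen, "Secure communication over interference channel: To jam or not to jam?" arXiv:1810.13256.

[9] U. Niesen and M. A. Maddah-Ali, "Interference alignment: From degrees of freedom to constant-gap capacity approximations," *IEEE Trans. Inf. Theory*, 2013.

[10] A. Campello, D. Dadush and C. Ling, "AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping," arXiv:1707.06688.

[11] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, 1945.

[12] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, 1985.

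[13] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, 1973.

[14] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, 2009.
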